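# Minimax Margin Bounds for Support Vector Machines with Iterated Kernels and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeatedly squaring a kernel against unlabeled inputs is a simple way to learn a kernel. We determine how much it can help the support vector machine (SVM). Let the original kernel be bounded by one. Suppose that a unit-norm function of the ideal kernel obtained by $N\ge2$ squarings separates the classes with margin $\gamma$, and put $p=2^N$. For fixed $p$ and small $\gamma$, the minimax expected error with $m$ labeled and $n$ unlabeled samples has order
$$\min\Big\{1,\ \frac{\gamma^{-2/p}}{m}+\frac{1}{\gamma^2m(m+n)}\Big\},$$
with no logarithmic factor. One SVM attains it, using a combination of three empirical iterates. The lower bound holds for the linear kernel on a Hilbert ball, and for the Gaussian and Laplace kernels in dimension greater than $m$. For the linear kernel and large $m$, the SVM with the original kernel has worst-case error of order $\min\{1,1/(\gamma^2m)\}$, however it is tuned. We also find the worst-case order over bounded kernels under polynomial eigenvalue decay and nonzero hinge risk. The main tool is a determinant inequality for the leave-one-out errors of the SVM.

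## 1. Introduction

The accuracy of a support vector machine [1] depends on its kernel, and many methods have been designed to learn the kernel from data. Multiple kernel learning [2] does this with the labels, at the price of a larger optimization problem. Its modest gains led Cortes [3] to ask whether learning kernels can help performance at all. A second family of methods reshapes the spectrum of a given kernel with unlabeled data [4, 5]. Zhang and Lv [6] proposed a particularly simple one: square the kernel repeatedly against the inputs, train an ordinary kernel machine, and select the iterate on held-out data.

The algorithm in [6] is stated for a general loss. Its analysis covers least squares and replaces the empirical iterates by their population versions. Zhai et al. [7] bounded the effect of this replacement, again for least squares, and Seo et al. [8] gave sufficient rates for semisupervised Fréchet regression. For classification, Johnson and Zhang [5] and Oberman [9] analyzed kernels built on a graph. These results do not determine the best possible tradeoff between the two sample sizes. Least squares is also an unfavorable place to look for a gain. At a fixed noise level, under source and eigenvalue conditions, supervised spectral methods already attain the rate that is optimal for a known marginal [10]. We refer to [11] for the general question of when unlabeled data improve a learning rate.

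In this paper, we determine that tradeoff for the SVM, under a margin condition in the ideal iterated kernel. For example, suppose that the labels are the signs of a unit-norm function $f$ of that kernel, and that $|f|\le\gamma$ has probability at most $\gamma$ for small $\gamma$. With $p=2^N\ge4$, the worst-case errors over bounded kernels have the following orders.

| Method | Expected error |
|---|---|
| SVM with the original kernel, optimally tuned | $m^{-1/3}$ |
| Best algorithm without unlabeled data | $m^{-2/3}$ |
| Best algorithm with $n\ge m^2$ unlabeled points | $m^{-p/(p+2)}$ |

The last two rows are attained by an SVM with a learned kernel. Thus learning the kernel helps even without unlabeled data. For $p\ge8$, unlabeled data give a further gain that no supervised algorithm can match. All our bounds concern the misclassification probability itself, so they are informative when the noise is low.

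Section 2 sets up the notation and the algorithm, and Section 3 states the results. Section 4 proves the upper bounds through a new leave-one-out inequality. Section 5 constructs the distributions for the lower bounds, and Section 6 concludes. Two corollaries are proved in the Appendix.

## 2. The Proposed Algorithm

Let $K^0$ be a measurable positive semidefinite kernel on $X$, with a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$ and $K^0(x,x)\le1$. Let $\rho$ be a distribution on $X\times\{-1,1\}$ with marginal $\rho_X$. We observe $m\ge6$ labeled and $n\ge0$ unlabeled independent samples, and we write $M=m+n$. The error of a function $f$ is $\mathcal R(f)=\rho\{yf(x)\le0\}$. As in [6], we use no offset, so the SVM with kernel $K$ and cost $t>0$ is
$$\arg\min_{f\in\mathcal H_K}\Big\{\tfrac12\|f\|_K^2+t\sum_i(1-y_if(x_i))_+\Big\}.\tag{1}$$

The ideal kernels are defined by
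$$K^{k+1}(x,u)=\int K^k(x,v)K^k(u,v)\,d\rho_X(v).\tag{2}$$
Put $\Phi(x)=K^0(x,\cdot)$ and $T=\mathbb E[\Phi(x)\otimes\Phi(x)]$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $T$ sum to at most one. Induction gives
$$K^N(x,u)=\langle\Phi(x),T^{p-1}\Phi(u)\rangle,\qquad p=2^N.\tag{3}$$
(The exponent is $2^N$, although it is printed as $2N$ in [6].) If $L$ is the integral operator of $K^0$, the unit ball of $\mathcal H_{K^N}$ is
$$\{T^{(p-1)/2}u:\|u\|_{\mathcal H}\le1\}=\{L^{p/2}h:\|h\|_{L^2(\rho_X)}\le1\}.\tag{4}$$
Throughout, $N\ge2$.

**Definition 1.** The hinge risk at margin $\gamma$ and the capacity at level $\theta$ are
$$\mathcal E_\gamma=\inf_{\|f\|_{K^N}\le1}\mathbb E\big(1-yf(x)/\gamma\big)_+,\qquad \Gamma(\theta)=\sum_j\log(1+\lambda_j/\theta).$$

Separation with margin $\gamma$ gives $\mathcal E_\gamma=0$. By (4), this combines a margin condition with the source condition used in [6].

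The algorithm sets aside a training set and a validation set, each with $l=\lfloor m/3\rfloor$ labeled points. All other inputs form a pool $U$, with $|U|\ge M/3$. Let $\widehat K^k$ be the iterates (2) with $\rho_X$ replaced by the empirical measure of $U$. They satisfy (3) with the empirical covariance $\widehat T$ of $U$ in place of $T$.

For $\theta\in(0,1]$ and $\beta>0$, put $\bar\theta=\max\{\theta,1/M\}$ and
$$\widetilde K=\widehat K^N+\beta\big(\widehat K^1+\bar\theta K^0\big),\qquad t=\frac1{4\min\{1,m\theta\}(\theta^{p-1}+\beta\bar\theta)}.\tag{5}$$
Let $f_{N,\theta,\beta}$ be the SVM (1) on the training set with this kernel and cost. The two terms added to $\widehat K^N$ absorb its sampling error.

When the parameters are unknown, we take $\theta=2^{-i}$ and $\beta=2^j/M$, with integers $N\ge2$ and $i,j\ge0$ all at most $\log^2m$. The candidate with the fewest validation errors is denoted by $f_{\mathbf z}$.

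## 3. Main Results

Our first result requires no decay of the eigenvalues.

**Theorem 2.** *Let $\theta\in(0,1]$ and $\beta\ge\max\{1,\Gamma(\bar\theta)\}/M$. For every $\gamma>0$,*
$$\mathbb E\mathcal R(f_{N,\theta,\beta})\le4\mathcal E_\gamma+\frac Cm\Big[p\,\Gamma(\theta)+\frac{p^2}{\gamma^2}\min\{1,m\theta\}\big(\theta^{p-1}+\beta\bar\theta\big)\Big],\tag{6}$$
*where $C$ is an absolute constant.*

To discuss optimality, we use an eigenvalue condition in place of the covering number condition of [6].

**Assumption 3.** For some $s\in(0,1]$, we have $\lambda_j\le j^{-1/s}$ for all $j$.

For $s=1$ this always holds. The assumption implies $\Gamma(\theta)\le C_s\theta^{-s}$. Here $C_1=1$ by the trace bound, and $C_s=\pi/\sin(\pi s)$ for $s<1$ by comparison with an integral. Define the strictly increasing function
$$\Psi(\theta)=\theta^s\min\{1,m\theta\}\Big(\theta^{p-1}+\frac{\bar\theta^{\,1-s}}M\Big).\tag{7}$$
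For $\gamma\in(0,1]$, let $\theta_\gamma\in(0,1]$ solve $\Psi(\theta_\gamma)=\gamma^2$, and put $d_\gamma=\theta_\gamma^{-s}$.

Below, the *linear kernel* is $K^0(x,u)=\langle x,u\rangle$ on the unit ball of $\ell^2$. Every kernel considered here reduces to it through its feature map, so it is the worst case.

**Theorem 4.** *Let $\gamma\in(0,1]$ and $\eta\in[0,1]$. Consider the distributions that satisfy Assumption 3 and $\mathcal E_\gamma\le\eta$. There are $c,C>0$, depending only on $s$, with the following properties.*

*(i) For every kernel and every such distribution, the choice $\theta=\theta_\gamma$, $\beta=C_s\bar\theta^{-s}/M$ gives*
$$\mathbb E\mathcal R(f_{N,\theta,\beta})\le4\eta+Cp^2d_\gamma/m.$$

*(ii) For the linear kernel, if $d_\gamma\ge Cp^2$, every algorithm has expected error at least*
$$cp^{-3}\min\{1,\eta+d_\gamma/m\}$$
*on some such distribution with deterministic labels.*

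Since $\Psi(\theta)\ge\theta^{s+p}$ on $(0,1]$, the condition in (ii) holds for all $m,n$ once $\gamma$ is small in terms of $p$ and $s$. For $s=1$ we have, with absolute constants,
$$\min\Big\{1,\frac{d_\gamma}m\Big\}\asymp\min\Big\{1,\frac{\gamma^{-2/p}}m+\frac1{\gamma^2mM}\Big\}.\tag{8}$$
Indeed, if $\theta_\gamma\ge1/m$, then $\gamma^2=\theta_\gamma^p+\theta_\gamma/M$. Otherwise both sides of (8) are at least $1/2$.

The same order is optimal for the two kernels used in the experiments of [6].

**Theorem 5.** *Let $K^0(x,u)=\varphi(\|x-u\|)$ be positive semidefinite on $\mathbb R^d$, where $d>m$, $\varphi(0)=1$ and $\varphi$ is strictly decreasing. The Gaussian and Laplace kernels are examples. There is $c>0$, depending only on $p$ and $\varphi$, such that the following holds for $0<\gamma\le c$. Every algorithm has expected error at least $c$ times the right side of (8) on some distribution with $\mathcal E_\gamma=0$.*

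Without kernel learning, the SVM cannot exploit the additional regularity in the worst case.

**Theorem 6.** *For every kernel, the SVM with $K^0$ and cost $1/2$, trained on all $m$ labels, has expected error at most $4\mathcal E_\gamma+4/(\gamma^2m)$.*

*Conversely, let $K^0$ be the linear kernel, $m\ge640p$ and $\gamma\le1/(640p)$. There is a distribution with $\mathcal E_\gamma=0$ on which this SVM has expected error at least $cp^{-3}\min\{1,1/(\gamma^2m)\}$, for every data-dependent choice of the cost. The constant $c>0$ is absolute.*

These theorems give learning rates under a low-density condition. Let $\mathcal P_\alpha$ consist of the distributions that satisfy Assumption 3 and have $\mathcal E_\gamma\le\gamma^\alpha$ for all $\gamma\le1/8$. The latter condition holds if $y=\operatorname{sign}f(x)$, $\|f\|_{K^N}\le1$ and $\rho_X\{|f|\le\gamma\}\le\gamma^\alpha$ for these $\gamma$.

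**Corollary 7.** *Fix $N\ge2$, $s\in(0,1]$ and $\alpha>0$. Let $r=r(m,n)\in(1/m,1)$ solve $r^{2/\alpha}=\Psi((mr)^{-1/s})$. The following hold for all large $m$ and all $n$, with constants depending only on $p,s,\alpha$.*

*(i) For every kernel, $\mathbb E\mathcal R(f_{\mathbf z})=O(r)$ uniformly on $\mathcal P_\alpha$. For the linear kernel, the minimax error on $\mathcal P_\alpha$ has order $r$.*

*(ii) For $s=1$,*
$$r\asymp m^{-\alpha p/(\alpha p+2)}+\big(m(m+n)\big)^{-\alpha/(\alpha+2)}.\tag{9}$$
*For the linear kernel, the optimally tuned SVM with $K^0$ has worst-case error of order $m^{-\alpha/(\alpha+2)}$.*

*(iii) If $\alpha\ge2$, then $r(m,0)\le2^{\alpha/2}r(m,n)$. If $\alpha<2$ and $N$ is large enough, then $\inf_n r(m,n)\le m^{-\delta}r(m,0)$ for some $\delta>0$.*

Thus $\alpha=2$ is the exact boundary for unlabeled data to be able to improve the rate. The case $\alpha=s=1$ is the table in Section 1.

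**Remark 8.** The saving in labels can be exponential. Take $s=1$, $\eta=0$ and $N=\lceil\log_2\log(1/\gamma)\rceil$, with $\gamma$ small. With $n\ge\gamma^{-2}$, Theorem 4 gives error $O(p^2/m)$. With $n=0$ and $m=\lfloor1/\gamma\rfloor$, we have $d_\gamma\ge m$, so every algorithm has worst-case error at least $cp^{-3}$. Reaching error $cp^{-3}/2$ therefore takes more than $1/\gamma$ labels without unlabeled data, and $O(\log^5(1/\gamma))$ labels with them.

We now compare with earlier SVM bounds. The capacity-dependent results of [12–14] concern kernels that are not estimated from the inputs. By Theorem 6, no analysis of the SVM with $K^0$ can reach (8) for all bounded kernels. The optimal SVM bounds in [1, 15, 16] use only the dimension or the radius of the data. The span bound [17] is finer, but it is not expressed through the spectrum. Proposition 9 below gives a spectral leave-one-out bound. A log-determinant mistake bound is known for a different algorithm, the second-order Perceptron [18].

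## 4. Error Analysis

We begin with a deterministic inequality for an arbitrary kernel $K$. Given $l+1$ labeled points, call $i$ an *error* if the SVM trained without point $i$, at the same cost, has $y_if(x_i)\le0$. Write $G_S$ for the Gram matrix of a subset $S$, and set
$$\dim_t=\max\{|S|:\det(I+tG_S)\ge2^{|S|}\},$$
where the empty set is allowed.

**Proposition 9.** *(a) For every $f\in\mathcal H_K$, the number of errors is at most*
$$\dim_t+\frac{2\|f\|_K^2}t+4\sum_i(1-y_if(x_i))_+.\tag{10}$$
*(b) Suppose that the data are separable, and let $w$ be the hard-margin SVM. If the set $S$ of its errors is nonempty, then*
$$\det\Big(I+\frac{2\|w\|_K^2}{|S|}G_S\Big)\ge2^{|S|}.\tag{11}$$

*Proof.* Put $z_i=y_iK(x_i,\cdot)$. The solution on all points is $w=\sum_i\mu_iz_i$ with $0\le\mu_i\le t$. Moreover, $\mu_i=0$ if $\langle w,z_i\rangle>1$, and $\mu_i=t$ if $\langle w,z_i\rangle<1$. These conditions and the minimality of $w$ give
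$$\sum_i\mu_i=\|w\|^2+t\sum_i(1-\langle w,z_i\rangle)_+\le\|f\|^2+2t\sum_i(1-\langle f,z_i\rangle)_+.$$
Hence the last two terms of (10) bound the number of indices with $\mu_i>t/2$. An index with $\mu_i=0$ is not an error, since deleting it leaves $w$ unchanged.

Let $S$ be the set of errors with $0<\mu_i\le t/2$, and put $k=|S|$. Then $\langle w,z_j\rangle=1$ for $j\in S$. For $i\in S$, let $w^i=\sum_{j\ne i}\mu_j^iz_j$ be the solution without $i$. Put $u_i=w-w^i$ and $\delta_i=\langle u_i,z_i\rangle\ge1$. Then
$$\|u_i\|^2=\mu_i\delta_i+\sum_{j\ne i}(\mu_j-\mu_j^i)\langle u_i,z_j\rangle.$$
Every term of the sum is nonpositive, because a larger margin has a multiplier that is no larger.

For $j\in S\setminus\{i\}$ we can say more. If $\langle u_i,z_j\rangle<0$, then $\mu_j^i=0$. If $\langle u_i,z_j\rangle>0$, then $\mu_j^i=t\ge2\mu_j$. In both cases the term is at most $-\mu_j|\langle u_i,z_j\rangle|$. With $v_i=u_i/\delta_i$, we obtain
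$$\langle v_i,z_i\rangle=1,\qquad\|v_i\|^2+\sum_{j\in S\setminus\{i\}}\mu_j|\langle v_i,z_j\rangle|\le\mu_i.\tag{12}$$

Let $A=(\langle v_i,z_j\rangle)_{i,j\in S}$. Apply Gershgorin's theorem to $\operatorname{diag}(\mu)^{-1}A\operatorname{diag}(\mu)$. By (12), every eigenvalue $\zeta$ of $A$ satisfies $|\zeta-1|\le1$. Therefore $|1+\zeta|\ge1+\operatorname{Re}\zeta\ge3^{(\operatorname{Re}\zeta)/2}$. Since $\operatorname{tr}A=k$, it follows that
$$|\det(I+A)|\ge3^{k/2}.$$

For $\tau>0$, the matrix $I+A$ consists of the inner products between the vectors $(e_i,v_i/\sqrt\tau)$ and $(e_j,\sqrt\tau z_j)$ in $\mathbb R^S\oplus\mathcal H_K$. The Cauchy–Schwarz inequality for Gram determinants, Hadamard's inequality and (12) now yield
$$3^k\le\det(I+\tau G_S)\prod_{i\in S}(1+\mu_i/\tau).\tag{13}$$
The signs $y_i$ do not affect this determinant. With $\tau=t$, the product is at most $(3/2)^k$, so $k\le\dim_t$. This proves (a).

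For the hard-margin SVM, the multipliers have no upper bound and $\sum_i\mu_i=\|w\|^2$. Let $S$ contain all errors. Feasibility of $w^i$ gives $\langle u_i,z_j\rangle\le0$ for $j\in S\setminus\{i\}$, so (12) and (13) still hold. Take $\tau=2\|w\|^2/k$. The arithmetic–geometric mean inequality bounds the product by $(3/2)^k$, which proves (b). □

By exchangeability, the SVM trained on $l$ independent points satisfies, for each fixed $f$,
$$\mathbb E\mathcal R\le4\,\mathbb E(1-yf(x))_++\frac{\mathbb E\dim_t+2\|f\|_K^2/t}{l+1}.\tag{14}$$

Part (b) has a consequence for fixed kernels that is not needed later. Let $F(\gamma)$ be the largest number of points on which the unit ball of $\mathcal H_K$ realizes all sign patterns with margin $\gamma$.

**Corollary 10.** *If $K(x,x)\le1$ and a unit-norm function separates $\rho$ with margin $\gamma$, the hard-margin SVM on $m$ points satisfies*
$$\mathbb E\mathcal R\le\frac{49}{m+1}\int_{\gamma/2}^1F(u)\,\frac{du}u.$$
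*If $F(u)\asymp u^{-q}$ as $u\to0$, with $q>0$, then for small $\gamma$ this SVM is minimax optimal up to a constant.*

For such kernels, this removes the $\log^2m$ factor of the classical fat-shattering bound [19] from the expected error of the SVM.

We return to the learned kernel. It has the form $\widetilde K(x,u)=\langle\Phi(x),Q\Phi(u)\rangle$, where
$$Q=\widehat T^{p-1}+\beta(\widehat T+\bar\theta),\qquad\|f\|_{\widetilde K}^2=\langle f,Q^{-1}f\rangle.$$
Put $\Delta=T-\widehat T$. The exchangeability step in the next proof is taken from Mourtada and Rosasco [20].

**Lemma 11.** *For fixed $v$ with $\|v\|\le1$,*
$$\mathbb E\|(\widehat T+\bar\theta)^{-1/2}\Delta v\|^2\le48\,\Gamma(\bar\theta)/M.$$

*Proof.* Split $U$ into nonempty sets $U_1,U_2$ whose sizes differ by at most one. Write $\Delta v=\xi_1+\xi_2$, where
$$\xi_a=|U|^{-1}\sum_{i\in U_a}\big(Tv-\langle v,\Phi(x_i)\rangle\Phi(x_i)\big).$$
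Then $\mathbb E[\xi_1\otimes\xi_1]\preceq|U_1||U|^{-2}T$.

Put $\Sigma=\sum_{i\in U_2}\Phi(x_i)\otimes\Phi(x_i)$ and $\lambda=|U|\bar\theta\ge1/3$. We have $(\widehat T+\bar\theta)^{-1}\preceq|U|(\Sigma+\lambda)^{-1}$, and $\Sigma$ is independent of $\xi_1$. Thus, for an independent feature vector $\Phi'$,
$$\mathbb E\|(\widehat T+\bar\theta)^{-1/2}\xi_1\|^2\le\frac{|U_1|}{|U|}\,\mathbb E\langle\Phi',(\Sigma+\lambda)^{-1}\Phi'\rangle.$$

Let $\Sigma'=\Sigma+\Phi'\otimes\Phi'$. The Sherman–Morrison formula and $1+1/\lambda\le4$ bound the last expectation by
$$4\,\mathbb E\langle\Phi',(\Sigma'+\lambda)^{-1}\Phi'\rangle=\frac{4\,\mathbb E\operatorname{tr}[\Sigma'(\Sigma'+\lambda)^{-1}]}{|U_2|+1}\le\frac4{|U_2|+1}\sum_j\frac{\lambda_j}{\lambda_j+\bar\theta}.$$
The equality uses exchangeability. The inequality uses concavity of the trace function and $|U_2|+1\le|U|$. The final sum is at most $\Gamma(\bar\theta)$.

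The second moment for $\xi_1$ is therefore at most $12\Gamma(\bar\theta)/M$. The same holds for $\xi_2$, and the triangle inequality completes the proof. □

**Proposition 12.** *Under the conditions of Theorem 2, every fixed $f$ with $\|f\|_{K^N}\le1$ satisfies $\mathbb E\|f\|_{\widetilde K}^2\le16p^2$.*

*Proof.* Write $f=T^{q+1/2}u$, where $\|u\|\le1$ and $q=p/2-1\ge1$. The usual telescoping of powers gives
$$f=\widehat T^{q+1/2}u+\widehat T^{q-1/2}Bu+\sum_{j=0}^{q-1}\widehat T^j\Delta T^{q-j-1/2}u,\tag{15}$$
where $B=\widehat T^{1/2}(T^{1/2}-\widehat T^{1/2})$. We apply $Q^{-1/2}$, which commutes with $\widehat T$, to each term.

The first term then has norm at most one, since $Q\succeq\widehat T^{2q+1}$.

For the second term, compare the entries of $B$ and $\Delta$ between eigenbases of $\widehat T$ and $T$. The inequality $\sqrt a\,|\sqrt b-\sqrt a|\le|b-a|$ gives $\|B\|_{\rm HS}\le\|\Delta\|_{\rm HS}$. Also $\mathbb E\|\Delta\|_{\rm HS}^2\le3/M$ and $Q\succeq\widehat T^{2q-1}/M$. The second moment is therefore at most $3$.

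Finally, $Q^{-1}\widehat T^{2j}\preceq\beta^{-1}(\widehat T+\bar\theta)^{-1}$. By Lemma 11, each term of the sum has second moment at most $48$. Hence $(\mathbb E\|f\|_{\widetilde K}^2)^{1/2}\le1+\sqrt3+7q\le4p$. □

**Proposition 13.** *For the kernel and cost in (5), and $l+1$ independent inputs that are independent of $U$, we have $\mathbb E\dim_t\le6p\,\Gamma(\theta)$.*

*Proof.* Define $W=\max\{\widehat T/\theta,1\}^{p-1}$ by functional calculus, and put $a=1/(2\min\{1,m\theta\})$. Then $W\succeq I$, the operator $W-I$ has finite rank, and $tQ\preceq aW$. With $\Sigma_S=\sum_{i\in S}\Phi(x_i)\otimes\Phi(x_i)$,
$$\det(I+tG_S)\le\det(I+aW^{1/2}\Sigma_SW^{1/2})\le\det W\,\det(I+a\Sigma_S).$$
A set attaining $\dim_t$ therefore satisfies
$$|S|\log2\le(p-1)\log\det(I+\widehat T/\theta)+\log\det(I+a\Sigma_S).$$
By concavity, the first logarithm has expectation at most $\Gamma(\theta)$.

If $m\theta\ge1$, the second logarithm is at most $|S|/2$, and $\log2-1/2>1/6$. If $m\theta<1$, it is at most $\log\det(I+T'/\theta)$, where $T'$ is the empirical covariance of all $l+1$ inputs. This also has expectation at most $\Gamma(\theta)$. Both cases give the claim. □

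*Proof of Theorem 2 and of the other upper bounds.* Condition on $U$ and apply (14) to $f/\gamma$, where $\|f\|_{K^N}\le1$. Average over $U$, use Propositions 12 and 13, and take the infimum over $f$. Since $l+1\ge m/3$, this proves (6). Substituting $\Psi(\theta_\gamma)=\gamma^2$ gives Theorem 4(i).

For $K^0$ and $t=1/2$, Hadamard's inequality gives $\dim_t=0$. Since $\|f\|_{K^0}\le\|f\|_{K^N}$, the upper bound in Theorem 6 follows from (14). □

## 5. Lower Bound Examples

We use the following form of Assouad's argument [21]. Here $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 14.** *Let $\rho_\sigma$, $\sigma\in\{-1,1\}^k$, have finite supports and deterministic labels. Suppose that there are disjoint test sets $X_1,\dots,X_k$, each of mass $\omega\le1/(16m)$, on which the marginal does not depend on $\sigma$. Suppose that changing $\sigma_j$ reverses the labels on $X_j$, changes no other label, and changes the marginal by at most $1/(8M)$ in $H^2$. Then every algorithm has expected error at least $k\omega/4$ for some $\sigma$.*

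*Proof.* Subadditivity bounds the squared Hellinger distance between two neighboring laws of the whole sample by $1/8+2m\omega\le1/4$. Their total variation distance is thus at most $1/2$. At each point of $X_j$, the two probabilities of error sum to at least $1/2$. Average over $\sigma$ and sum over the test points. □

### 5.1. Linear Kernel: Proof of Theorem 4(ii)

Put $b=2^{-1/s}/(16p)$ and fix $\theta\in[m^{-1/s},1]$. We use two choices of parameters:
$$\text{(I)}\quad\vartheta=\theta,\ \epsilon=0;\qquad\qquad\text{(II)}\quad\vartheta=\bar\theta,\ \epsilon=(M\bar\theta)^{-1/2}.$$
Let $k$ and $J$ be the largest powers of two not exceeding $\theta^{-s}$ and $\vartheta^{-s}$, respectively. Set
$$\kappa=b\vartheta,\qquad\omega=b/m,\qquad R^2=\min\{1,m\theta\}.$$

Take orthonormal vectors $e_0,\dots,e_k$, and divide $\{1,\dots,k\}$ into $J$ equal blocks. Let $g_i$ be the sum of $\sigma_je_j$ over block $i$, normalized to unit length. Put $g=J^{-1/2}\sum_ig_i$. The distribution $\rho_\sigma$ has these atoms:

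- test points $Re_j$, with mass $\omega$ and label $\sigma_j$;
- points $(e_0\pm g_i)/\sqrt2$, with masses $\kappa(1\pm\epsilon)/2$ and label $+1$;
- the point $e_0$, with the remaining mass and label $+1$.

This is well defined, because $k\omega\le b$ and $J\kappa\le b$.

In (I), the marginal does not depend on $\sigma$. In (II), either the blocks are singletons, or $\epsilon=1$ and changing a sign moves one atom of mass $\kappa$. In both cases the marginal changes by at most $2\kappa\epsilon^2=2b/M$ in $H^2$. Lemma 14 therefore gives error at least $k\omega/4$.

We next check the eigenvalues. The span of $e_0,g$ is invariant under $T$, and its matrix there is
$$\begin{pmatrix}a_0&\tau\\ \tau&a_1\end{pmatrix},\qquad a_0\ge1-2b,\quad a_1=\frac\kappa2+\omega R^2,\quad\tau=\frac{\kappa\epsilon\sqrt J}2.\tag{16}$$
The smaller eigenvalue of this matrix is at most $a_1$. The other nonzero eigenvalues of $T$ are $a_1$, with multiplicity $J-1$, and $\omega R^2$, with multiplicity $k-J$. Assumption 3 follows from
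$$a_1\le2b\vartheta\le(J+1)^{-1/s},\qquad\omega R^2\le b\theta\le(k+1)^{-1/s}.$$
Also $a_0^{(p-1)/2}\ge31/32$.

In (I), take $f=T^{(p-1)/2}(e_0+g)/\sqrt2$. Its margin is at least $1/8$ away from the test points. On the test points the margin is positive, with square
$$\frac{a_1^{p-1}R^2}{2k}\ge\frac12\Big(\frac{b\theta}2\Big)^{p-1}R^2\theta^s.\tag{17}$$

In (II), the leading eigenvector is $v=\cos\psi\,e_0+\sin\psi\,g$, where $\tan\psi=\tau/(\lambda_1-a_1)\in[\tau,b]$. Take $f=T^{(p-1)/2}v$. Its margin is again at least $1/8$ away from the test points. On the test points it is at least $\tau R/(2\sqrt k)$, whose square is at least
$$\frac{b^2}{32}R^2\theta^s\,\frac{\bar\theta^{\,1-s}}M.\tag{18}$$

Now put $A=(64/b^2)^{1/s}$ and $\theta=\max\{A\theta_\gamma,m^{-1/s}\}$. For a suitable $C$, the hypothesis $d_\gamma\ge Cp^2$ ensures that $\theta\le1$ and $\gamma^2\le2/d_\gamma\le1/64$.

Expanding the bracket in (7) writes $\gamma^2=\Psi(\theta_\gamma)$ as a sum of two terms. By the choice of $A$, (17) is at least twice the first, and (18) is at least twice the second. One of the two families therefore has $\mathcal E_\gamma=0$. It gives error at least
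$$k\omega/4\ge cp^{-3}\min\{1,d_\gamma/m\}.$$

For the term $\eta$, use (I) with $\theta=m^{-1/s}$, and reduce $\omega$ to $b\eta/m$. Only test points have nonzero hinge loss, and that loss is at most one. Hence $\mathcal E_\gamma\le k\omega\le\eta$, while Lemma 14 gives error at least $b\eta/8$. The larger of the two lower bounds proves the claim. □

### 5.2. Radial Kernels: Proof of Theorem 5

Let $1\le k\le m$, and let $b\le1/16$ be a small constant chosen below. Put
$$\kappa=b/k,\qquad\omega=b/m,\qquad\epsilon=\sqrt{k/M},\qquad g_j=\sigma_je_j.$$
For $y,y'\in\{-1,1\}$, give the label $y$ to the following points:

- the test points $yg_j$, each of mass $\omega/2$;
- the points $ye_0+y'g_j$, with masses $\kappa(1+\epsilon yy')/4$;
- the points $ye_0$, which share the remaining mass equally.

Changing one sign changes the marginal by at most $2\kappa\epsilon^2=2b/M$ in $H^2$. Lemma 14 gives error at least $bk/(4m)$. It remains to estimate the margin.

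Consider odd functions $h$ on the support that are invariant under permutations of the $g_j$. Denote their values at $e_0$, $e_0+g_j$, $e_0-g_j$, $g_j$ by $h_0,h_+,h_-,h_*$. The operator $L$ preserves this class. Put
$$D_0=1-\varphi(2),\qquad D_1=\varphi(1)-\varphi(\sqrt5),\qquad D_2=1-\varphi(\sqrt8),$$
which are positive, and let $\delta(h)=h_+-h_-+\epsilon(h_++h_-)$. Pairing each atom with its negative gives
$$(Lh)_*=\tfrac\kappa4D_1\delta(h)+\tfrac\omega2D_0h_*,\qquad(Lh)_+-(Lh)_-=\tfrac\kappa4D_2\delta(h)+\omega D_1h_*.\tag{19}$$
The atoms other than $\pm e_0$ have total mass at most $2b$. Thus, if $|h|\le1$, then $|Lh|\le1$ and
$$(Lh)_0=\tfrac12D_0h_0+O(b),\qquad(Lh)_\pm=\tfrac12D_1h_0+O(b),\tag{20}$$
with absolute constants.

Start from $(h_0,h_+,h_-,h_*)=(1,1,-1,0)$, for which $\delta(h)=2$. By (20), we can choose $b=b(p,\varphi)$ so that $(L^ih)_0\ge b$ and $(L^ih)_\pm\ge b$ for $1\le i\le p/2$. Induction using (19) then gives $(L^ih)_*\ge0$ and
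$$\delta(L^ih)\ge\tfrac\kappa4D_2\,\delta(L^{i-1}h)+2b\epsilon.$$

The function $f=L^{p/2}h$ lies in the ball (4). Since $p/2\ge2$, the last inequality and (19) yield
$$f(g_j)\ge c_1\big(k^{-p/2}+(kM)^{-1/2}\big)$$
for some $c_1=c_1(p,\varphi)\in(0,b]$. For $\gamma\le c_1$, take
$$k=\min\Big\{m,\ \Big\lfloor\max\big\{(c_1/\gamma)^{2/p},\ c_1^2/(\gamma^2M)\big\}\Big\rfloor\Big\}.$$
Then $f$ has margin at least $\gamma$ on every atom, and $bk/(4m)$ has the required order. □

### 5.3. The Original Kernel: Proof of Theorem 6

Only the lower bound remains. Put
$$b=1/(32p),\qquad k=\min\{m,\lfloor(640p\gamma)^{-2}\rfloor\},\qquad g=k^{-1/2}\sum_{j=1}^ke_j.$$
Let $y$ be a fair sign and $x=yz$, where $z$ is independent of $y$. The vector $z$ equals
$$z_A=\tfrac12e_0+\tfrac14g\quad\text{or}\quad z_B=\tfrac14e_0-\tfrac14g$$
with probabilities $2b$ and $3b$. It equals each of $e_1,\dots,e_k$ with probability $b/m$, and it equals $e_0$ otherwise.

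On the span of $e_0,g$, the covariance has the matrix form in (16), now with $a_0\ge1-6b$, $a_1\le2b$ and $\tau=b/16$. The leading eigenvector $v$ therefore has $\tan\psi\in[b/16,b/8]$, and $\lambda_1^{(p-1)/2}\ge29/32$. The function $T^{(p-1)/2}v$ has margin at least $1/8$ on $e_0,z_A,z_B$. On each $e_j$ its margin is at least $b/(20\sqrt k)\ge\gamma$. Thus $\mathcal E_\gamma=0$.

Let $n_A,n_B$ be the numbers of sampled copies of $z_A,z_B$. Summing the multipliers of repeated points, write the SVM as
$$w=\mu_0e_0+\mu_Az_A+\mu_Bz_B+\sum_{j=1}^k\mu_je_j.$$
We claim that $n_B>n_A$ implies $\mu_B>\mu_A$, for every cost $t$.

Suppose instead that $\mu_A\ge\mu_B$. Then $\langle w,g\rangle\ge0$. If $\langle w,z_B\rangle\ge1$, then $\langle w,e_0\rangle\ge4$ and $\langle w,z_A\rangle\ge2$. This forces $\mu_0=\mu_A=0$, hence $\mu_B=0$ and $\langle w,e_0\rangle=0$, a contradiction. Therefore $\langle w,z_B\rangle<1$. But then $\mu_B=tn_B>tn_A\ge\mu_A$, again a contradiction.

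Consequently, if $n_B>n_A$, every unsampled $e_j$ satisfies
$$\langle w,e_j\rangle=\frac{\mu_A-\mu_B}{4\sqrt k}<0,$$
so both $\pm e_j$ are misclassified. Chebyshev's inequality gives $\mathbb P(n_B\le n_A)\le5/(mb)\le1/4$. Each $e_j$ is sampled with probability at most $b\le1/4$. The expected error is thus at least $kb/(2m)$, which proves the theorem. □

## 6. Conclusions and Discussions

Under a margin condition in the ideal iterated kernel, we have determined the worst-case error over bounded kernels for all numbers of labeled and unlabeled samples. For small margins, the upper and lower bounds differ by a factor that depends only on $s$ and, polynomially, on $p$. A single SVM with a learned kernel attains this order. In this model, the question of Cortes has a positive and quantitative answer.

Several questions remain. We do not know whether the iterate $\widehat K^N$ is optimal without the two added terms in (5). Our lower bound for radial kernels uses a growing dimension, and faster rates may hold in a fixed dimension. Finally, (6) multiplies the hinge risk by four, so it does not give excess risk rates when the Bayes error is bounded away from zero. Proposition 12 does not depend on the loss and may be useful for that problem.

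## Appendix

*Proof of Corollary 7.* The two sides of the equation for $r$ are monotone in opposite directions. Their values at $r=1/m$ and $r=1$ show that there is a unique solution between these points. Put $\gamma=r^{1/\alpha}$, so that $d_\gamma=mr$. The bounds $\theta^{s+p}\le\Psi(\theta)\le2\theta^s$ show that $r\to0$ and $mr\ge m^c$ for some $c>0$, uniformly in $n$.

(i) For large $m$, the validation grid contains $N$, a value $\theta\in[\theta_\gamma/2,\theta_\gamma]$, and a value $\beta$ between $C_s\bar\theta^{-s}/M$ and twice that number. By Theorem 2, this candidate has expected error $O(r)$.

Condition on all the candidates, and let $\widehat{\mathcal R}$ denote validation error. By the multiplicative Chernoff bounds, each candidate satisfies $\mathcal R\le2\widehat{\mathcal R}+Cx/l$ and $\widehat{\mathcal R}\le2\mathcal R+Cx/l$, except with probability $2e^{-x}$. A union bound over the $O(\log^6m)$ candidates and integration in $x$ give
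$$\mathbb E\mathcal R(f_{\mathbf z})=O\big(r+(\log\log m)/m\big)=O(r).$$

For the lower bound, use the family with $\mathcal E_\gamma=0$ from Section 5.1. Its test points have total mass at most $d_\gamma/m=\gamma^\alpha$, and all other points have margin at least $1/8$. Hence $\mathcal E_{\gamma'}=0$ for $\gamma'\le\gamma$, and $\mathcal E_{\gamma'}\le\gamma^\alpha$ for $\gamma<\gamma'\le1/8$. The family therefore lies in $\mathcal P_\alpha$.

(ii) For $s=1$, the equation is $r^{2/\alpha}=(mr)^{-p}+(mrM)^{-1}$, which gives (9). For the original kernel, apply Theorem 6 with $\gamma=m^{-1/(\alpha+2)}$. In Section 5.3, the points $\pm e_1,\dots,\pm e_k$ have total mass at most $1/(\gamma^2m)=\gamma^\alpha$. That distribution therefore also lies in $\mathcal P_\alpha$.

(iii) Replacing $n$ by zero increases $\Psi$ on $(0,1]$ by at most $1/m$. If $\alpha\ge2$, then $1/m\le r\le r^{2/\alpha}$, and monotonicity gives $r(m,0)\le2^{\alpha/2}r(m,n)$.

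Now let $\alpha<2$. Put $d_0=m\,r(m,0)$ and $d_\infty=m\inf_nr(m,n)$. For $n=0$ we have $\Psi(\theta)\ge\theta^2/m$, while the limit of $\Psi(\theta)$ as $n\to\infty$ is at most $\theta^{p-1+s}$. Therefore
$$d_0^{\,2/\alpha+2/s}\ge m^{2/\alpha-1},\qquad d_\infty^{\,2/\alpha+(p-1+s)/s}\le m^{2/\alpha}.$$
The first bound gives a positive power of $m$ that does not depend on $p$. The power given by the second tends to zero as $p\to\infty$. □

*Proof of Corollary 10.* We use a special case of the restricted invertibility theorem of Spielman and Srivastava [22]. A $k\times k$ orthogonal projection of rank $r$ has a principal submatrix of order $\lfloor r/4\rfloor$ whose eigenvalues are all at least $r/(4k)$.

Let $S$ be the set of errors among $m+1$ points, with $k=|S|\ge1$. Let $r(v)$ count the eigenvalues of $G_S$ that are at least $v$. Apply the theorem to the corresponding spectral projection. On the selected points, every sign pattern is interpolated with squared norm at most $k/v$. Hence $\lfloor r(v)/4\rfloor\le F(\sqrt{v/k})$.

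If $r(v)\ge1$, some diagonal entry of $G_S$ is at least $v/k$, so $F(\sqrt{v/k})\ge1$. Together these bounds give $r(v)\le7F(\sqrt{v/k})$.

Now use (11), $\|w\|\le1/\gamma$, and $\log(1+x)\le\log(3/2)+\log_+(2x)$ to obtain
$$k\log\frac43\le\int_{\gamma^2k/4}^\infty r(v)\frac{dv}v\le14\int_{\gamma/2}^1F(u)\frac{du}u.$$
Exchangeability gives the upper bound.

For the lower bound, apply Lemma 14 to $\min\{F(\gamma)-1,m\}$ points of a shattered set, each of mass $1/(16m)$, with the remaining mass on one further point of that set. For small $\gamma$, this gives error of order at least $\min\{1,F(\gamma)/m\}$. It matches the upper bound when $F(u)\asymp u^{-q}$. □

## References

[1] V. N. Vapnik, *Statistical Learning Theory*, Wiley, 1998.

[2] G. R. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan, "Learning the kernel matrix with semidefinite programming," *Journal of Machine Learning Research*, vol. 5, pp. 27–72, 2004.

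[3] C. Cortes, "Can learning kernels help performance?," invited talk, *ICML*, 2009.

[4] O. Chapelle, J. Weston, and B. Schölkopf, "Cluster kernels for semi-supervised learning," in *NIPS*, 2002.

[5] R. Johnson and T. Zhang, "Graph-based semi-supervised learning and spectral kernel design," *IEEE Transactions on Information Theory*, vol. 54, pp. 275–288, 2008.

[6] C. Zhang and S. Lv, "An efficient kernel learning algorithm for semisupervised regression problems," *Mathematical Problems in Engineering*, vol. 2015, Article ID 451947, 2015.

[7] R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, and P. Ravikumar, "Spectrally transformed kernel regression," in *ICLR*, 2024.

[8] J. Seo, K. Kim, and J. Kim, "Semi-supervised kernel ridge Fréchet regression," arXiv:2610.05388, 2026.

[9] A. M. Oberman, "Fast rates for semi-supervised learning via data-augmentation graph regularization," arXiv:2607.07513, 2026.

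[10] G. Blanchard and N. Mücke, "Optimal rates for regularization of statistical inverse learning problems," *Foundations of Computational Mathematics*, vol. 18, pp. 971–1013, 2018.

[11] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner, "When can unlabeled data improve the learning rate?," in *COLT*, 2019.

[12] I. Steinwart and C. Scovel, "Fast rates for support vector machines using Gaussian kernels," *Annals of Statistics*, vol. 35, pp. 575–607, 2007.

[13] G. Blanchard, O. Bousquet, and P. Massart, "Statistical performance of support vector machines," *Annals of Statistics*, vol. 36, pp. 489–531, 2008.

[14] S. Sabato, N. Srebro, and N. Tishby, "Distribution-dependent sample complexity of large margin learning," *Journal of Machine Learning Research*, vol. 14, pp. 2119–2149, 2013.

[15] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *COLT*, 2020.

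[16] S. Hanneke and A. Kontorovich, "Stable sample compression schemes: new applications and an optimal SVM margin bound," in *ALT*, 2021.

[17] V. Vapnik and O. Chapelle, "Bounds on error expectation for support vector machines," *Neural Computation*, vol. 12, pp. 2013–2036, 2000.

[18] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order Perceptron algorithm," *SIAM Journal on Computing*, vol. 34, pp. 640–668, 2005.

[19] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony, "Structural risk minimization over data-dependent hierarchies," *IEEE Transactions on Information Theory*, vol. 44, pp. 1926–1940, 1998.

[20] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," *Comptes Rendus Mathématique*, vol. 360, pp. 1055–1063, 2022.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[22] D. A. Spielman and N. Srivastava, "An elementary proof of the restricted invertibility theorem," *Israel Journal of Mathematics*, vol. 190, pp. 83–91, 2012.
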